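\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sv}{\operatorname{sv}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Fro}{\mathrm{Fr}}

\title{Residuals, Algebraic Condition Number and a Nearly Fourth-Root Tradeoff for Fourier Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fast Fourier Transform (FFT) uses $O(n\log n)$ planar rotations, and an algorithm that is much faster must be ill conditioned. Ailon showed in 2016 that an in-place algorithm of \emph{algebraic} condition number $\kappa$ needs $\Omega(n\log n/\sqrt\kappa)$ gates to compute the normalized Fourier transform. He conjectured that $\sqrt\kappa$ can be replaced by $\log\kappa$.

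We prove a lower bound of $\Omega\big(n\log n/(\kappa^{1/4}\log 2\kappa)\big)$, under weaker assumptions. Only the last matrix of the computation has to be algebraically well conditioned. The output may have relative error $1/4$ in spectral norm, and any amount of extra memory is allowed if it starts and ends at zero. The bound is the limiting case of a family of bounds in terms of \emph{analytic} condition numbers. These never exceed the algebraic one and, unlike it, depend continuously on the gates. The logarithmic conjecture remains open.
\end{abstract}

\section{Introduction}

The normalized discrete Fourier transform (DFT) of order $n$ is the unitary matrix with entries $n^{-1/2}e^{-2\pi\iota jk/n}$, where $\iota=\sqrt{-1}$. The FFT of Cooley and Tukey \cite{CT} applies it in $O(n\log n)$ steps, each of which mixes two coordinates and preserves Euclidean length.

Morgenstern \cite{Mor} proved a matching lower bound for circuits with bounded constants. His argument follows the growth of a determinant, so it concerns the unnormalized transform only. For the normalized transform, Ailon \cite{A13} used matrix entropy to prove an $\Omega(n\log n)$ bound when all gates are rotations. He then allowed gates that multiply a coordinate by a constant, and obtained $\Omega(n\log n/\kappa)$ when every intermediate matrix has condition number at most $\kappa$ \cite{A16a}; see also \cite{A15}. In \cite{A16} he introduced the algebraic condition number, which dominates the ordinary one, and proved
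\begin{equation}\label{eq:old}
m=\Omega\left(\frac{n\log n}{\sqrt\kappa}\right)
\end{equation}
for in-place algorithms with $m$ gates and algebraic condition number $\kappa$. That paper also makes the following conjecture.

\begin{conjecture}[Ailon \cite{A16}]\label{conj}
For $\kappa\ge2$, an algebraically $\kappa$-well conditioned in-place Fourier algorithm has $\Omega(n\log n/\log\kappa)$ gates.
\end{conjecture}

Speedups of the FFT are no longer hypothetical. A power saving in the logarithm was announced in September 2026 \cite{OAI1}. Later preprints give a lower bound of $\Omega(n\sqrt{\log n})$ for unrestricted linear circuits \cite{OAI2}, and a matching upper bound due to Alman; see \cite{Ye} for an account. None of these results is used below. For algorithms of algebraic condition number $\kappa$, the best earlier bound that we know of is the larger of (\ref{eq:old}) and $\Omega(n\sqrt{\log n})$.

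\subsection{Our Contribution}

Theorem~\ref{thm:main} replaces (\ref{eq:old}) by
\begin{equation}\label{eq:new}
m=\Omega\left(\frac{n\log n}{\kappa^{1/4}\log 2\kappa}\right).
\end{equation}
A speedup by a factor $J\ge2$ therefore forces $\kappa=\Omega(J^4/\log^4J)$, where (\ref{eq:old}) gives $\kappa=\Omega(J^2)$. The new bound is asymptotically larger than both earlier ones whenever $\kappa\to\infty$ and $\kappa=o(\log^2n/(\log\log n)^4)$. At $\kappa=\log n$, for example, both earlier bounds are $n(\log n)^{1/2}$, while (\ref{eq:new}) is $n(\log n)^{3/4}/\log\log n$.

The theorem also asks less of the algorithm.
\begin{itemize}
\item Extra memory is allowed, provided that it is cleared at the end. Extending (\ref{eq:old}) to extra memory is one of the open problems in \cite{A16}.
\item Only the last matrix is constrained, constant gates are not counted, and the output may be an approximation to any positive multiple of the transform.
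\item The algebraic condition number can be replaced by a quantity defined by ordinary spectral norms, at a cost in the exponent (Definition~\ref{def:cond} and Section~\ref{sec:stable}).
\end{itemize}

\subsection{The Small-Angle Problem and This Work}\label{sec:angle}

The closest earlier work studies a Fourier matrix that appears with a small amplitude inside an orthogonal or nearly orthogonal matrix. This line of work began with Ailon and Yehuda \cite{AY}. For the Walsh--Hadamard matrix $F$ and $0<\alpha\le\pi/4$, let
\begin{equation}\label{eq:V}
V_\alpha=\begin{pmatrix}\cos\alpha\,\Id&\sin\alpha\,F\\-\sin\alpha\,F&\cos\alpha\,\Id\end{pmatrix}.
\end{equation}
A December 2026 paper of Ailon \cite{A26}, whose proof he credits to an AI agent, shows that computing $V_\alpha$ exactly and in place takes $\Omega(\sqrt{\alpha}\,n\log n)$ rotations. The idea that a square root can be gained over the entropy method comes from there. So does the description of a circuit by one sparse matrix indexed by its wires, which we use in Section~\ref{sec:wires}.

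The proof in \cite{A26} follows the eigenvalues of the output matrix, which is known completely. An algebraically well conditioned algorithm gives us less: a linear combination of \emph{corners} of many unitary matrices is \emph{close} to $F$, and the individual matrices are unknown. We treat such combinations by a different argument (Theorem~\ref{thm:comb}). We solve the equations of all the circuits approximately, both forwards and backwards, using polynomials of degree $d=\Theta(\log n)$. Each of the two residuals is $O(1/d)$, and the error in the output involves their product.

The tools are classical. The product of a forward and an adjoint residual is the basis of adjoint error correction in numerical analysis \cite{PG}. The polynomial is a Chebyshev filter of the kind used for ill-posed equations \cite{Han}. Lemma~\ref{lem:weak} is a finite-dimensional form of a weak-type estimate for dissipative Volterra operators \cite{GK}. We prove all that we need of these.

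\section{The Target Matrices}

Call a real $n\times n$ matrix \emph{flat} if it is orthogonal and all its entries have absolute value at most $\sqrt{2/n}$. The normalized Walsh--Hadamard matrix is flat. So is the real representation of the DFT of order $n/2$, in which each complex entry becomes a $2\times2$ real block. These are the two transforms treated in \cite{A16}. From now on $F$ is any flat matrix, and $n\geq4$.

\section{Computational Model and Notation}

The gates are those of \cite{A16}. The machine has $\ell\ge n$ real cells. Initially the first $n$ cells hold the input and the others hold zero. A \emph{rotation gate} applies a $2\times2$ orthogonal matrix, possibly a reflection, to two cells. A \emph{constant gate} multiplies one cell by a positive number. An algorithm $\A$ is a finite sequence of gates. We write $m$ for the number of its rotation gates, and $M\in\R^{\ell\times\ell}$ for the product of all its gates.

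We say that $\A$ \emph{computes} $\tilde F\in\R^{n\times n}$ if
\begin{equation}\label{eq:computes}
M\begin{pmatrix}\Id\\0\end{pmatrix}=\begin{pmatrix}\tilde F\\0\end{pmatrix}.
\end{equation}
Thus the extra cells end at zero. The in-place model is the case $\ell=n$. The \emph{corner} of an $\ell\times\ell$ matrix is its top left $n\times n$ block.

The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_\Fro$ and $\|\cdot\|_1$. The $i$'th largest singular value is $\sv_i$, and ${}^*$ is the conjugate transpose. We write $\log$ for base $2$ and $\ln$ for base $e$. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

\section{Raising the constant gates to a complex power}

For $s\in\C$, replace the value $a$ of every constant gate by $a^s$, keep the rotations, and let $M(s)$ be the product of the resulting gates. Then $M(1)=M$, and
\[
M(s)=\sum_{\lambda}C_\lambda e^{\lambda s}
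\]
for finitely many real \emph{exponents} $\lambda$ with nonzero matrix coefficients $C_\lambda$. If all constants are integer powers of some $\Delta\in(0,1)$, then $M(s)$ is the last paraunitary matrix $M_\Delta[z]$ of \cite{A16}, evaluated at $z=\Delta^s$. The following two properties hold for each gate, and hence for the product:
\begin{equation}\label{eq:para}
M(s)^TM(-s)=\Id\quad(s\in\C),\qquad\qquad M(\iota t)\text{ is unitary}\quad(t\in\R).
\end{equation}

\subsection{Algebraic and Analytic Condition Numbers}

\begin{definition}\label{def:cond}
Let $\lambda_{\max}$ and $\lambda_{\min}$ be the extreme exponents of $M(s)$, and put $\kappa_\infty=e^{\lambda_{\max}-\lambda_{\min}}$. For $2\le\rho<\infty$, the \emph{analytic condition number of order $\rho$} is
\[
\kappa_\rho=(a_+a_-)^{1/\rho},\qquad\text{where}\quad a_\pm=\sup_{\re s=\pm\rho}\|M(s)\|.
\]
\end{definition}

By (\ref{eq:para}), $a_-$ is also the supremum of $\|M(s)^{-1}\|$ on the line $\re s=\rho$. In particular $\kappa_\rho\ge1$.

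In \cite{A16}, an algorithm whose constants are integer powers of $\Delta$ is called \emph{algebraically $\kappa$-well conditioned} if $\Delta^{\operatorname{val}-\deg}\le\kappa$ for the polynomial matrix reached after every step. Here $\operatorname{val}$ and $\deg$ are the lowest and highest powers of $z$ that occur. After the last step this quantity is exactly $\kappa_\infty$. Other algorithms are handled there by a limit, which we recall in Appendix~\ref{app:limit}. The same definitions make sense for $\ell>n$.

\begin{lemma}\label{lem:compare}
For every algorithm and every $\rho\geq2$ we have $\kappa_\rho\le\kappa_\infty$. If the algorithm is algebraically $\kappa$-well conditioned, then $\kappa_\infty\le\kappa$.
\end{lemma}

\begin{proof}
The first part is the maximum modulus argument of \cite{A16}, in a half plane. The function $e^{-\lambda_{\max}s}M(s)$ is bounded on $\re s\ge0$ and has norm $1$ on the imaginary axis. By the Phragm\'en--Lindel\"of principle its norm is at most $1$ on $\re s\geq0$. Thus $a_+\le e^{\rho\lambda_{\max}}$, and symmetrically $a_-\le e^{-\rho\lambda_{\min}}$. The second part was just noted for integer powers of $\Delta$. The general case is in Appendix~\ref{app:limit}.
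\end{proof}

\noindent Our main result is the following.

\begin{theorem}\label{thm:main}
Let $F$ be flat. Let $\A$ have $m$ rotation gates, and any number of constant gates and extra cells. Suppose that $\A$ computes, in the sense of (\ref{eq:computes}), a matrix $\tilde F$ with $\|\beta^{-1}\tilde F-F\|\le1/4$ for some $\beta>0$. Let $K=\kappa_\infty$, or let $K=\kappa_\rho^{\rho/(\rho-1)}$ for any $2\le\rho<\infty$. Then
\[
m=\Omega\left(\frac{n\log n}{K^{1/4}\log 2K}\right).
\]
In particular, (\ref{eq:new}) holds if $\A$ is algebraically $\kappa$-well conditioned.
\end{theorem}

\subsection{Analytic Condition Number: A Stable Substitute}\label{sec:stable}

The algebraic condition number is determined by which coefficients vanish exactly, so an arbitrarily small change in one angle can make it huge. For example, multiply a cell by $a>1$, rotate it with a second cell by a small angle $\varphi$, and divide it by $a$. On these two cells,
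\[
M(s)=\begin{pmatrix}\cos\varphi&a^{-s}\sin\varphi\\-a^{s}\sin\varphi&\cos\varphi\end{pmatrix}.
\]
Here $\kappa_\infty$ jumps from $1$ to $a^2$ as soon as $\varphi\ne0$. In contrast, $\kappa_\rho\le(1+a^\rho|\sin\varphi|)^{2/\rho}$, which tends to $1$ as $\varphi\to0$.

In general, for a fixed sequence of gates with fixed constants, $M(s)$ depends continuously on the rotations, uniformly on each vertical line. Hence so does $\kappa_\rho$. This is all the continuity that we prove, and the statement in the abstract must be read with this restriction: it concerns the rotation gates. We do not claim continuity in the values of the constant gates, and no proof below uses continuity.

At $\rho=2$, Theorem~\ref{thm:main} gives the bound (\ref{eq:old}), up to a logarithm, with $\kappa_2$ in place of $\kappa$. The exponent of $\kappa_\rho$ falls from $1/2$ to $1/4$ as $\rho$ grows.

\subsection{Combinations of Unitary Algorithms}

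A \emph{unitary algorithm} acts on $\ell\geq n$ complex cells by $2\times2$ unitary gates and by multiplications of single cells by numbers of modulus $1$. Its \emph{wiring} is the sequence of pairs of cells on which the $2\times2$ gates act. Nothing is assumed about the final contents of the extra cells. The matrices $M(\iota t)$ are produced by unitary algorithms that share one wiring of length $m$.

Theorem~\ref{thm:main} follows from the next two statements. The first is proved in Section~\ref{sec:precond} and the second in Appendix~\ref{app:sample}.

\begin{theorem}\label{thm:comb}
Let $U_1,\dots,U_D$ be the corners of the matrices of $D$ unitary algorithms with a common wiring of length $m$. Suppose that $F$ is flat and $\|\sum_jc_jU_j-F\|\le1/2$, where $c_j\in\C$. Then
\[
m=\Omega\left(\frac{n\log n}{\sigma\sqrt{\log 8\sigma}}\right),\qquad\text{where}\quad\sigma=\sum_j\sqrt{|c_j|}.
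\]
\end{theorem}

\begin{lemma}\label{lem:sample}
Let $\rho\ge2$ and $g\ge1$. Let $H(s)$ be a finite sum of exponentials $e^{\lambda s}$, $\lambda\in\R$, with matrix coefficients. Suppose that
\[
\|H(s)\|\le g^{\rho-1}\ \text{ for }\re s=\rho,\qquad\quad\|H(s)\|\le2g\ \text{ for }\re s=-1/2.
\]
Then there are finitely many $t_j\in\R$ and $c_j\in\C$ with
\[
\Big\|H(1)-\sum_jc_jH(\iota t_j)\Big\|\le\frac16,\qquad\quad\sum_j\sqrt{|c_j|}=O\big(\sqrt{g\log2g}\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume first that $\rho<\infty$. Let $H(s)$ be $\beta^{-s}$ times the corner of $M(s)$, so that $H(1)=\beta^{-1}\tilde F$. By (\ref{eq:computes}) the corner of $M^{-1}$ is $\tilde F^{-1}$. By (\ref{eq:para}), $H(-1)$ is therefore the inverse transpose of $H(1)$. Since $F$ is orthogonal and $\|H(1)-F\|\le1/4$,
\[
\|H(1)-F\|\le1/3,\qquad\|H(-1)-F\|\le1/3.
\]
On the lines $\re s=\pm\rho$ the norm of $H$ is at most $h_\pm=\beta^{\mp\rho}a_\pm$, and $h_+h_-=\kappa_\rho^\rho$. Replacing $H(s)$ by $H(-s)$ if necessary, we may assume that $h_+\le h_-$. With $g=\sqrt K$, this gives
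\[
h_+\le\kappa_\rho^{\rho/2}=g^{\rho-1}.
\]

The function $H$ is bounded on vertical strips and has norm at most $1$ on the imaginary axis. Hadamard's three lines theorem on $0\le\re s\le\rho$ gives $2/3\le\|H(1)\|\le h_+^{1/\rho}$. Hence $h_-^{1/\rho}\le\frac32\kappa_\rho\le\frac32K$. The same theorem on $-\rho\le\re s\le0$ now gives $\|H(s)\|\le h_-^{1/(2\rho)}\le2g$ for $\re s=-1/2$.

By Lemma~\ref{lem:sample}, some combination $\sum_jc_jH(\iota t_j)$ is within $1/3+1/6=1/2$ of $F$ and has $\sigma=O(K^{1/4}\sqrt{\log2K})$. Each $H(\iota t_j)$ is the corner of $M(\pm\iota t_j)$ times a number of modulus $1$, which we absorb into $c_j$. Theorem~\ref{thm:comb} gives the stated bound.

For $K=\kappa_\infty$, use $\kappa_\rho\le\kappa_\infty$ and let $\rho\to\infty$. The constants do not depend on $\rho$. The last sentence of the theorem follows from Lemma~\ref{lem:compare}.
\end{proof}

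\subsection{Wire Matrices: Norms and Singular Values}\label{sec:wires}

Consider a unitary algorithm with a wiring of length $m$ in which every cell appears. We absorb each one-cell multiplication into a neighbouring $2\times2$ gate on that cell. The gates acting on a cell cut its history into segments, called \emph{wires}. The first segment is the \emph{initial} wire of the cell and the last is its \emph{final} wire. The number of wires is $q=\ell+2m$, so $n\le q\le4m$.

Define a $q\times q$ matrix $W$ as follows. If wire $v$ enters a gate and wire $u$ leaves the same gate, then $W_{u,v}$ is the corresponding entry of that gate. All other entries are zero. Let $P$ and $Q$ be the $q\times n$ matrices whose $i$'th columns are the indicator vectors of the initial and the final wire of cell $i$, respectively. They depend only on the wiring. Put $T=\Id-W$.

\begin{claim}\label{clm:wires}
The matrix $W$ is nilpotent, $P^*W=0$, and $\|W\xi\|^2+\|Q^*\xi\|^2\le\|\xi\|^2$ for all $\xi\in\C^q$. The corner of the algorithm's matrix is $U=Q^*T^{-1}P$. Moreover,
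\[
\|T^{-1}P\|_\Fro^2\le q,\qquad\|Q^*T^{-1}\|_\Fro^2\le q.
\]
\end{claim}

\begin{proof}
The matrix $W$ moves values forwards in time, so it is nilpotent. An initial wire leaves no gate, so $P^*W=0$. Every wire that is not final enters exactly one gate, and the gates are unitary. Hence $\|W\xi\|^2$ is the squared norm of $\xi$ on the wires that are not final, which gives the inequality.

On input $x$, the vector $\xi$ of wire values satisfies $\xi=W\xi+Px$, and the output is $Q^*\xi$. Thus $U=Q^*T^{-1}P$. Row $v$ of $T^{-1}P$ is part of a row of the product of the gates before $v$. Column $v$ of $Q^*T^{-1}$ is part of a column of the product of the gates after $v$. These products are unitary, so each such row and column has norm at most $1$.
\end{proof}

A long path in the circuit can make $T^{-1}$ large. The next lemma shows that this happens in few directions.

\begin{lemma}\label{lem:weak}
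For every $y>0$, at most $4q/y$ singular values of $T^{-1}$ are $y$ or larger.
\end{lemma}

\begin{proof}
Put $\delta=1/y$. We may assume $\delta<1/4$. Let $\mathcal V$ be spanned by the right singular vectors of $T$ with singular value at most $\delta$. We must show that $\dim\mathcal V\le4q\delta$.

Let $G=(\Id-(1-2\delta)W)^{-1}$. Since $\|W\|\le1$, we have $\|G\|\le1/(2\delta)$. We also have $\re\langle v,Gv\rangle\ge0$ for all $v$, as one sees by writing $v=(\Id-(1-2\delta)W)u$. Since $W$ is nilpotent, $\tr G=q$.

Now $G^{-1}=2\delta\Id+(1-2\delta)T$, so $v=2\delta Gv+(1-2\delta)GTv$. For a unit vector $v\in\mathcal V$ the last term has norm at most $1/2$, and therefore $\re\langle v,Gv\rangle\ge1/(4\delta)$. Computing $\tr G$ in an orthonormal basis that extends one of $\mathcal V$ gives $q\ge\dim\mathcal V/(4\delta)$.
\end{proof}

\section{The preconditioners}\label{sec:precond}

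This section proves Theorem~\ref{thm:comb}. Write $L=\sum_jc_jU_j$ and drop the terms with $c_j=0$. Then
\[
1/2\le\|L\|\le3/2,\qquad\|L\|\le\sum_j|c_j|\le\sigma^2.
\]
We will construct two matrices $A$ and $B$, close to the identity in trace norm, such that $B^*LA$ is a sparse matrix plus an error whose singular values we can bound.

We begin with some reductions. If a cell $i\le n$ did not appear in the wiring, column $i$ of $L$ would vanish off the diagonal. Its distance from column $i$ of $F$ would be at least $\sqrt{1-2/n}>1/2$. So all these cells appear, and $m\ge n/2$. This proves the theorem when $n$ is bounded or $\sigma>\log n$. Extra cells that do not appear in the wiring can be deleted. Section~\ref{sec:wires} then gives matrices $W_j$ and $T_j=\Id-W_j$, and common $q,P,Q$, with $U_j=Q^*T_j^{-1}P$.

Let $d=\Theta(\log n)$ be the largest odd integer with $5^d\le n^{1/4}$, and put
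\[
\theta=\frac{n}{48q},\qquad\theta_j=\theta\,\frac{\sqrt{|c_j|}}{\sigma}.
\]
If $\theta d<1$ then $4m\ge q>nd/48$, and again we are done. So we may assume that $n$ is large, that $\sigma\le\log n$, and that $1/d\le\theta$. Note that
\begin{equation}\label{eq:weights}
\sum_j\theta_j=\theta\le1,\qquad\sum_j\frac{|c_j|}{\theta_j}=\frac{\sigma^2}{\theta}.
\end{equation}

Define operators $\Res$ and $\Res'$ from $\C^n\oplus(\C^q)^D$ to $(\C^q)^D$ by
\[
\Res(x,\xi_1,\dots,\xi_D)=\big(T_j\xi_j-\sqrt{\theta_j}\,Px\big)_j,\qquad
\Res'(y,\eta_1,\dots,\eta_D)=\big(T_j^*\eta_j-\sqrt{\theta_j}\,Qy\big)_j.
\]
A vector in the kernel of $\Res$ consists of an input and the scaled wire values that it produces in all $D$ algorithms. The kernel of $\Res'$ describes the algorithms run backwards. Both operators have norm at most $2+\sqrt\theta\le3$.

Since $d$ is odd, there is a real polynomial $p$ of degree $(d-1)/2$ with $p(\sin^2\varphi)=\sin(d\varphi)/(d\sin\varphi)$. It satisfies
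\begin{equation}\label{eq:p}
p(0)=1,\qquad|p(u)|\le1,\qquad\sqrt u\,|p(u)|\le1/d\qquad(0\le u\le1).
\end{equation}
Let $\mathcal J$ be the inclusion of $\C^n$ as the first summand. We define the $n\times n$ preconditioners $A,B$, and $q\times n$ matrices $X_j,Y_j$, as the blocks of
\[
p(\Res^*\Res/9)\,\mathcal J=\begin{pmatrix}A\\X_1\\\vdots\\X_D\end{pmatrix},\qquad\quad
p(\Res'^*\Res'/9)\,\mathcal J=\begin{pmatrix}B\\Y_1\\\vdots\\Y_D\end{pmatrix}.
\]
Their residuals are
\[
R_j=T_jX_j-\sqrt{\theta_j}\,PA,\qquad R'_j=T_j^*Y_j-\sqrt{\theta_j}\,QB.
\]
We write $X,Y,R,R'$ for the matrices obtained by stacking the corresponding $D$ blocks vertically.

\begin{claim}\label{clm:filter}
The matrices $A,B,X,Y$ have norm at most $1$, and $R,R'$ have norm at most $3/d$. Moreover, $\|L-B^*LA\|_1\le n/8$.
\end{claim}

\begin{proof}
The spectral norm bounds follow from (\ref{eq:p}), since $R=\Res\,p(\Res^*\Res/9)\mathcal J$ and similarly for $R'$.

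Let $\Pi$ be the orthogonal projection onto $(\ker\Res)^\perp$. By (\ref{eq:p}),
\[
0\preceq\Id-p(\Res^*\Res/9)\preceq2\Pi.
\]
Compressing by $\mathcal J$ shows that $\Id-A$ is positive semidefinite, with trace at most $2\|\Pi\mathcal J\|_\Fro^2$. Let $\mathcal K$ be the matrix with top block $\Id$ and further blocks $\sqrt{\theta_j}\,T_j^{-1}P$. Then $\Res\mathcal K=0$, so $\Pi\mathcal J=\Pi(\mathcal J-\mathcal K)$. By Claim~\ref{clm:wires},
\[
\|\Id-A\|_1\le2\sum_j\theta_j\|T_j^{-1}P\|_\Fro^2\le2\theta q.
\]
The same argument with $\Res'$ and the blocks $\sqrt{\theta_j}\,(T_j^*)^{-1}Q$ gives $\|\Id-B\|_1\le2\theta q$. Finally, $L-B^*LA=(\Id-B^*)L+B^*L(\Id-A)$ has trace norm at most $\frac32\cdot4\theta q=n/8$.
\end{proof}

\begin{claim}\label{clm:split}
We have $B^*LA=S+E$, where
\[
S=\sum_j\frac{c_j}{\theta_j}\Big(\sqrt{\theta_j}\,B^*Q^*X_j-Y_j^*R_j\Big),\qquad
E=\sum_j\frac{c_j}{\theta_j}\,(R'_j)^*\,T_j^{-1}R_j.
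\]
\end{claim}

\begin{proof}
By the definition of the residuals,
\begin{align*}
(R'_j)^*T_j^{-1}R_j&=Y_j^*R_j-\sqrt{\theta_j}\,B^*Q^*T_j^{-1}R_j\\
&=Y_j^*R_j-\sqrt{\theta_j}\,B^*Q^*X_j+\theta_jB^*U_jA.
\end{align*}
Multiply by $c_j/\theta_j$ and sum over $j$.
\end{proof}

No inverse occurs in $S$. This makes $S$ sparse, and hence nearly orthogonal to $F$.

\begin{lemma}\label{lem:S}
We have $\|S\|\le7\sigma^2$ and $|\tr(F^TS)|\le10\sigma^2n^{3/4}$.
\end{lemma}

\begin{proof}
We first bound $\|Q^*X_j\|$. For a unit vector $u\in\C^n$, let $\xi=X_ju$, $x=Au$ and $r=R_ju$. Then $\|\xi\|,\|x\|\le1$, $\|r\|\le3/d\le3\theta$, and $T_j\xi=r+\sqrt{\theta_j}Px$. Since $P^*W_j=0$, we have $P^*\xi=P^*T_j\xi=P^*r+\sqrt{\theta_j}\,x$. Claim~\ref{clm:wires} gives
\begin{align*}
\|Q^*\xi\|^2&\le\|\xi\|^2-\|\xi-T_j\xi\|^2\le2\re\langle\xi,T_j\xi\rangle\\
&\le2\|r\|+2\sqrt{\theta_j}\,\|P^*\xi\|\le4\|r\|+2\theta_j\le14\theta.
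\end{align*}
The first terms in the definition of $S$ therefore contribute at most
\[
\sum_j|c_j|\sqrt{14\theta/\theta_j}=\sqrt{14\sigma}\sum_j|c_j|^{3/4}\le\sqrt{14}\,\sigma^2
\]
to its norm. By (\ref{eq:weights}), the second terms contribute at most
\[
\max_j\frac{|c_j|}{\theta_j}\,\|Y\|\,\|R\|\le\frac{3\sigma^2}{\theta d}\le3\sigma^2.
\]
Thus $\|S\|\le7\sigma^2$.

Next, call two wires adjacent if one enters a gate and the other leaves it. This graph depends only on the wiring and has degree at most $4$. Attach every coordinate to a wire. A coordinate in any copy of $\C^q$ is attached to its own wire. The $i$'th coordinate of $x$ is attached to the initial wire of cell $i$, and the $i$'th coordinate of $y$ to the final wire of cell $i$. Say that a matrix has \emph{reach} $k$ if each nonzero entry joins coordinates whose wires are at distance at most $k$. Reaches add under multiplication.

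The matrices $P,Q$ have reach $0$, and $\Res,\Res'$ and their adjoints have reach $1$. So $A,B,X_j,Y_j$ have reach $d-1$, each $R_j$ has reach $d$, and $S$ has reach $2d$. The columns of $S$ are attached to distinct wires, and a ball of radius $2d$ contains at most $5^{2d}$ wires. Each row of $S$ thus has at most $5^{2d}$ nonzero entries. By Cauchy--Schwarz, their absolute values sum to at most $5^d\|S\|$. Since $F$ is flat,
\[
|\tr(F^TS)|\le\sqrt{2/n}\cdot n\cdot5^d\cdot7\sigma^2\le10\sigma^2n^{3/4}.\qedhere
\]
\end{proof}

In $E$, each inverse stands between two residuals. The resulting factor $1/d^2$ is the source of the improved exponent.

\begin{lemma}\label{lem:E}
Let $\gamma=1728\,\big(q\sigma/(nd)\big)^2$. Then $\|E\|_1\le n/8+\gamma n\ln(64\sigma^2)$.
\end{lemma}

\begin{proof}
Write $E=(R')^*ZR$, where $Z$ is block diagonal with blocks $(c_j/\theta_j)T_j^{-1}$. By Lemma~\ref{lem:weak} and (\ref{eq:weights}), the number of singular values of $Z$ that are $y$ or larger is at most
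\[
\sum_j\frac{4q}{y}\cdot\frac{|c_j|}{\theta_j}=\frac{4q\sigma^2}{\theta y}.
\]
Taking $y=\sv_i(Z)$ gives $\sv_i(Z)\le4q\sigma^2/(\theta i)$. By Claim~\ref{clm:filter},
\[
\sv_i(E)\le\frac9{d^2}\cdot\frac{4q\sigma^2}{\theta i}=\frac{\gamma n}{i}.
\]
Also $\|E\|\le\|L\|+\|S\|\le8\sigma^2$. Since $E$ has $n$ singular values,
\[
\|E\|_1\le\int_0^n\min\{8\sigma^2,\gamma n/u\}\,du.
\]
Use the first bound for $u\le n/(64\sigma^2)$ and the second for larger $u$.
\end{proof}

We can now finish. Since $\|L-F\|\le1/2$, we have $\re\tr(F^TL)\ge n/2$. Since $\sigma\le\log n$ and $n$ is large, Lemma~\ref{lem:S} gives $|\tr(F^TS)|\le n/8$. Claims~\ref{clm:filter} and~\ref{clm:split} and Lemma~\ref{lem:E} then give
\[
\frac n2\le\|L-B^*LA\|_1+|\tr(F^TS)|+\|E\|_1\le\frac{3n}8+\gamma n\ln(64\sigma^2).
\]
Hence $\gamma\ln(64\sigma^2)\ge1/8$, that is, $q=\Omega\big(nd/(\sigma\sqrt{\log8\sigma})\big)$. As $q\le4m$ and $d=\Theta(\log n)$, this proves Theorem~\ref{thm:comb}.\qed

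\section{The Conjecture, an Obstacle, and Future Work}

Theorem~\ref{thm:main} is still polynomial in $\kappa$, so it falls short of Conjecture~\ref{conj}. In the model of the theorem, any further improvement of the exponent would also improve the best known bound for the small-angle problem of Section~\ref{sec:angle}.

\begin{claim}\label{clm:converse}
Let $F$ be the Walsh--Hadamard matrix, and suppose that $\mu$ rotations compute the matrix $V_\alpha$ of (\ref{eq:V}) in place. Then an algorithm with $n$ extra cells, $2\mu+n$ rotations and $\kappa_\infty\le\cot^2\alpha$ computes $(\tan\alpha)F$.
\end{claim}

\begin{proof}
Apply $V_\alpha$, multiply the first $n$ cells by $\tan^2\alpha$, and apply $V_\alpha$ again. Since $F^2=\Id$, the state evolves as
\[
\begin{pmatrix}x\\0\end{pmatrix}\mapsto
\begin{pmatrix}\cos\alpha\;x\\-\sin\alpha\;Fx\end{pmatrix}\mapsto
\begin{pmatrix}\sin\alpha\tan\alpha\;x\\-\sin\alpha\;Fx\end{pmatrix}\mapsto
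\begin{pmatrix}0\\-\tan\alpha\;Fx\end{pmatrix}.
\]
Then $n$ rotations by a right angle move the result to the first $n$ cells and correct its sign. The only possible exponents of $M(s)$ are $0$ and $2\ln\tan\alpha$.
\end{proof}

By this claim, a bound of $\Omega(\kappa_\infty^{-\nu}n\log n)$ in Theorem~\ref{thm:main} would give $2\mu+n=\Omega(\alpha^{2\nu}n\log n)$. Our theorem therefore recovers the bound of \cite{A26} up to a factor logarithmic in $1/\alpha$, and any $\nu<1/4$ would beat that bound for small $\alpha$.

We leave the following questions open.
\begin{itemize}
\item Claim~\ref{clm:converse} uses extra memory, and our proof ignores the conditioning of the intermediate matrices. Can the exponent $1/4$ be lowered for in-place algorithms that are algebraically well conditioned at every step?
\item Can the factor $\log2K$ be removed? Lemma~\ref{lem:sample} and Lemma~\ref{lem:E} each contribute its square root.
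\item Does Theorem~\ref{thm:comb} hold with $\sum_j|c_j|^{\varepsilon}$ in place of $\sigma$ for every fixed $\varepsilon>0$, with a constant depending on $\varepsilon$?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{A13} N.~Ailon. A lower bound for Fourier transform computation in a linear model over $2\times2$ unitary gates using matrix entropy. \emph{Chicago J. Theor. Comput. Sci.}, 2013.

\bibitem{A15} N.~Ailon. Tighter Fourier transform lower bounds. In \emph{ICALP}, pages 14--25, 2015.

\bibitem{A16a} N.~Ailon. An $\Omega((n\log n)/R)$ lower bound for Fourier transform computation in the $R$-well conditioned model. \emph{ACM Trans. Comput. Theory}, 8(1):4, 2016.

\bibitem{A16} N.~Ailon. Paraunitary matrices, entropy, algebraic condition number and Fourier computation. arXiv:1609.03278, 2016.

\bibitem{A26} N.~Ailon. A lower bound for small Fourier components in orthogonal computation. arXiv:2612.26900, 2026.

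\bibitem{AY} N.~Ailon and G.~Yehuda. The complexity of computing (almost) orthogonal matrices with $\varepsilon$-copies of the Fourier transform. arXiv:1604.02557, 2016.

\bibitem{CT} J.~W. Cooley and J.~W. Tukey. An algorithm for the machine calculation of complex Fourier series. \emph{Math. Comp.}, 19:297--301, 1965.

\bibitem{GK} I.~C. Gohberg and M.~G. Krein. \emph{Theory and Applications of Volterra Operators in Hilbert Space}. American Mathematical Society, 1970.

\bibitem{Han} M.~Hanke. Accelerated Landweber iterations for the solution of ill-posed equations. \emph{Numer. Math.}, 60:341--373, 1991.

\bibitem{Mor} J.~Morgenstern. Note on a lower bound on the linear complexity of the fast Fourier transform. \emph{J. ACM}, 20(2):305--306, 1973.

\bibitem{OAI1} OpenAI. An explicit power saving for the exact discrete Fourier transform. Preprint, September 2026.

\bibitem{OAI2} OpenAI. The logarithmic exponent of finite Fourier transforms. Preprint, November 2026. Theorem 1.1, as quoted in \cite{A26} and \cite{Ye}.

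\bibitem{PG} N.~A. Pierce and M.~B. Giles. Adjoint recovery of superconvergent functionals from PDE approximations. \emph{SIAM Review}, 42(2):247--264, 2000.

\bibitem{Ye} L.~Ye. Depth--size tradeoffs for the Walsh--Hadamard transform. arXiv:2612.27217, 2026.

\end{thebibliography}

\appendix

\section{Lemma~\ref{lem:compare} for Arbitrary Constants}\label{app:limit}

For arbitrary constants, \cite{A16} takes a sequence $\Delta_k\uparrow1$ and forms algorithms $\A_k$ by rounding each constant to a neighbouring integer power of $\Delta_k$. The algorithm $\A$ is called algebraically $\kappa$-well conditioned if, for some such sequence, each $\A_k$ is algebraically $\kappa^{(k)}$-well conditioned and $\kappa^{(k)}\to\kappa$. We show that this implies $\kappa_\infty\le\kappa$.

Expand the product of the gates as a finite sum over paths:
\[
M(s)=\sum_\pi w_\pi e^{\lambda_\pi s}.
\]
The matrix $w_\pi$ does not depend on the values of the constants, and $\lambda_\pi$ is the sum of the natural logarithms of the constants on $\pi$. Rounding leaves $w_\pi$ unchanged and replaces $\lambda_\pi$ by a number $\lambda_{\pi,k}$ that tends to $\lambda_\pi$.

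Let $\varepsilon>0$ be less than half of every gap between distinct values of $\lambda_\pi$, and let $\lambda$ be an exponent of $M(s)$. For large $k$, the coefficients of the last matrix of $\A_k$ at exponents within $\varepsilon$ of $\lambda$ sum to $C_\lambda\ne0$. So at least one of them is nonzero. Applying this to $\lambda_{\max}$ and $\lambda_{\min}$ gives
\[
\lambda_{\max}-\lambda_{\min}\le\ln\kappa^{(k)}+2\varepsilon
\]
for large $k$. Let $k\to\infty$ and then $\varepsilon\to0$.\qed

\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

We use the standard derivation of a sampling formula by residues. Let $\Gamma=C_0g$, where $C_0\ge2$ is an absolute constant fixed below, and let $\tau=6\ln\Gamma$. Put
\[
w(s)=\Gamma^{1-s}\left(\frac2{1+s}\right)^3,\qquad\Psi(s)=\frac{w(s)H(s)}{(s-1)(1-e^{-\tau s})}.
\]
In the strip $-1/2\le\re s\le\rho$, the function $\Psi$ has at most simple poles. They lie at $s=1$ and at $s=\iota t_j$, where $t_j=2\pi j/\tau$ and $j\in\Z$.

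The function $H$ is bounded in the strip. On horizontal segments whose height is an odd multiple of $\pi/\tau$, we have $|1-e^{-\tau s}|\ge1$. So $\Psi$ tends to zero uniformly on these segments as the height tends to $\pm\infty$. The residue theorem gives
\begin{equation}\label{eq:residue}
H(1)-\sum_{j\in\Z}c_jH(\iota t_j)=\frac{1-e^{-\tau}}{2\pi\iota}\left(\int_{\re s=\rho}\Psi(s)\,ds-\int_{\re s=-1/2}\Psi(s)\,ds\right),
\end{equation}
where both lines are traversed upwards and
\[
c_j=\frac{(1-e^{-\tau})\,w(\iota t_j)}{\tau(1-\iota t_j)},\qquad|c_j|\le\frac{8\Gamma}{\tau(1+t_j^2)^2}.
\]

On both lines $|s-1|\ge1$. On the right line $|1-e^{-\tau s}|\ge1/2$, so
\[
\|\Psi(s)\|\le\frac{16\,(g/\Gamma)^{\rho-1}}{|1+s|^3}\le\frac{16}{C_0\,|1+s|^3}.
\]
On the left line $|1-e^{-\tau s}|\ge\Gamma^3-1\ge\Gamma^3/2$ and $\|H(s)\|\le2g\le\Gamma$, so
\[
\|\Psi(s)\|\le\frac{16\,\Gamma^{5/2}}{\Gamma^3\,|1+s|^3}\le\frac{16}{\sqrt{C_0}\,|1+s|^3}.
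\]
At height $t$ on either line, $|1+s|\ge|1/2+\iota t|$. The right side of (\ref{eq:residue}) therefore has norm $O(C_0^{-1/2})$, uniformly in $\rho$ and $g$. Fix $C_0$ so that this norm is at most $1/12$. The series in (\ref{eq:residue}) converges absolutely, so we can keep finitely many of its terms at a further cost of at most $1/12$. Finally,
\[
\sum_j\sqrt{|c_j|}\le\sqrt{\frac{8\Gamma}\tau}\,\sum_{j\in\Z}\frac1{1+t_j^2}\le\sqrt{\frac{8\Gamma}\tau}\left(1+\frac\tau2\right)=O\big(\sqrt{g\log2g}\big).
\]
This proves the lemma.\qed

\end{document}
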